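\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{setspace,booktabs,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{applemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}}

\title{\Large With Many Creators and Noisy Attribution,\\ Paying for Training Data Cannot Replace an Audience}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{quote}\small
Compensation for training data lets a platform keep its creators after AI has taken their sales. We ask whether such creators keep producing. In our dynamic model, $n$ creators privately choose quality, can attract buyers with perks that have no training value, and are evaluated through training experiments with Gaussian noise and total precision $K$ per work. Under every mechanism with nonnegative payments and a bounded budget per creator, the marginal cost of quality is at most proportional to the creator's own audience, up to an average error of order $\sqrt{K\log n}/n$. The rate is sharp: with identical creators and one period, production without an audience is impossible when $K\ll n^2/\log n$ and possible at any pay above cost when $K\gg n^2/\log n$. We then characterize long-run displacement for identical creators with convex marginal costs, in a large-market limit where AI is far better than human content and attribution remains weak. If AI needs training data and data depreciate, optimal mechanisms never let the human market die out. When creators know their audiences in advance, the human share converges to an explicit constant that does not depend on the mandated royalty rate and weakly increases with the speed of AI progress.

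\medskip
\textit{Keywords:} Generative AI; Platform Design; Creator Compensation; Moral Hazard; Data Attribution
\end{quote}

\onehalfspacing

\section{Introduction}

Platforms that sell creators' content now also sell generative AI trained on it, and some share the proceeds with creators. \citet{luo2026} show that this sharing can change what creators do for a living. A platform that does not pay for training data must leave creators enough sales to keep them. A platform that pays need not, and as AI improves it moves every consumer to AI while creators stay on as data suppliers. Quality is fixed in their model, and they leave open whether compensation keeps new content coming as AI improves. Their long-run prediction depends on the answer, as does much of the case for compensation.

We show that in a large market with hidden quality and noisy attribution, no compensation rule with nonnegative payments and a bounded budget per creator sustains the production of displaced creators. Sales pay a creator, and they also hold her to a standard of quality. Royalties can take over the first function. They can take over the second only if the platform measures individual contributions to AI with a precision that grows almost quadratically in the number of creators.

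We extend the market of \citet{luo2026} to $n$ creators and infinitely many periods. Each creator privately chooses the quality of each new work. She can also add \emph{perks}, such as rebates or personal attention, which please buyers and teach the AI nothing. The platform sees how appealing each work is to consumers. It also runs noisy training experiments, with total precision $K$ per work. It may commit to any rule for allocating consumers and paying creators, including random and history-dependent rules.

Our first result bounds what all such rules can achieve. Quality is paid for once, whereas perks are paid for once per buyer. A creator with few buyers can therefore cheaply replace quality with perks, and only training experiments can reveal that she has done so. Her marginal cost of quality is thus at most $\lambda D$, where $D$ is her expected audience and $\lambda$ is the unit cost of perks, plus a term due to attribution. Averaged over creators, this term is at most a budget-dependent multiple of
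\[
r_n=\frac{\sqrt{2K\log n}}{n}.
\]

Our second result shows that $r_n$ is the right rate, including its constant. For one period and identical creators, we characterize the combinations of quality $q$, audience $D$ and expected pay $W$ that large markets support. When marginal cost is convex and $r_n\to r\le 1/q$, pay must cover cost and
\[
c'(q)\le\lambda D+rW .
\]
One buyer then provides the incentive of $\lambda/r$ units of royalty. A platform that wants quality $q$ and faces no mandate displaces creators fully if and only if AI is better than their content by at least $\lambda/r$. In the compensation regime of \citet{luo2026}, AI only has to match the best creator.

Our third result determines how much of the market stays human. We take identical creators with convex marginal costs and pass to a limit in which the market is large, AI is far better than human content, and attribution is weak relative to the value of AI. We then let time run. If AI is worthless without training data and data depreciate, optimal mechanisms do not let the human share of sales vanish. If, in addition, creators know their audiences when they produce, the share converges to the solution $H^*$ of
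\[
\frac{H^*}{1-H^*}=\frac{\beta\,\varepsilon\,d}{1-\delta g(1-d)} .
\]
Here $\beta$ is the elasticity of AI quality with respect to data, $\varepsilon$ is the elasticity of quality supply, $d$ is the depreciation rate of data, $\delta$ is the discount factor and $g$ is the growth factor of AI capability. The mandated royalty rate does not appear. The share is the same under profit and surplus maximization, and faster AI progress weakly raises it.

Two extensions examine the informational assumptions when each creator's stakes are bounded. Direct inspection of works sustains displaced creators' production only if it covers a nonvanishing fraction of all works. If perks are impossible but buyers' feedback is noisy, marginal cost is still bounded by a function of the audience.

These findings connect two policy goals that are separate when quality is fixed. Compensation determines how much of AI revenue reaches creators. When attribution is weak, the demand left to them determines how much they create.

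\subsection{Related Work}

We build on \citet{luo2026}, from whom we take the market, the training technology and the distinction between selling content and supplying data. Other work makes content production endogenous. \citet{yang2024} study copyright in a dynamic model, and \citet{chaimanowong2026} studies platform compensation when creators can adopt AI. \citet{keinan2025} divide AI revenue in proportion to the quality that creators share, \citet{ohayon2026} allocate attention using observed quality, and \citet{dai2026} restore efficiency through an intermediary that contracts on effort. The last three designs require observable quality or effort. We ask what any design can do without that information.

The idea that restraining AI can improve its supply of data appears in \citet{taitler2025}, where an AI withholds answers to keep a human forum active, and in \citet{achim2026}, where protecting human works against similar outputs can raise both production and AI accuracy. These papers study particular instruments. We give conditions under which restraint is necessary even when the platform can design payments freely, and we compute its extent. We also complement research on data attribution \citep{ghorbani2019}. \citet{keating2026} show that a developer can manipulate attribution, whereas our platform is honest and is limited by noise.

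Our methods draw on the theory of incentives. Free riding in teams goes back to \citet{holmstrom1982}, and it is known that noisy aggregate monitoring gives weak incentives in large groups \citep{fudenberg1998,alnajjar2000}. The closest general results are the information bounds of \citet{sugaya2023,sugaya2026}. In our setting the principal also observes an exact but manipulable individual signal, chooses the cost of manipulating it by allocating demand, and may give the whole budget to one agent. The last feature produces the factor $\log n$, and a tournament \citep{lazear1981} attains the bound. Substitution toward perks is a form of multitasking \citep{holmstrom1991,baker1992}, and the condition $c'(q)=D$ is the familiar rule for efficient quality with $D$ buyers \citep{spence1975}. Our long-run formula resembles the advertising rule of \citet{nerlove1962}.

\section{Model Setup}

A platform hosts $n\ge2$ creators in periods $t=0,1,\ldots$. All parties are risk neutral and discount by $\delta\in(0,1)$. We describe consumers, creators and the platform in turn, and then the timing.

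\subsection{Consumers}

Creators are equally spaced on a circle of circumference $n$. Consumers have density one and unit demand in each period, so each arc between neighbors is a copy of the Hotelling line in \citet{luo2026}. A consumer at distance $x$ from creator $j$ obtains gross utility $a_{jt}-x$ from her current work, where $a_{jt}$ is the work's \emph{appeal}. AI matches every taste and gives gross utility $Q_t$. The outside option gives zero.

Creator $j$'s \emph{audience} $D_{jt}$ is the mass of consumers who take her work. The \emph{human share} is $H_t=\frac1n\sum_jD_{jt}\in[0,1]$. Creators are \emph{fully displaced} when $H_t=0$.

\paragraph{Quality of AI-generated content.} Let $q_{jt}$ be the quality of $j$'s work and $z_t=\frac1n\sum_jq_{jt}$ its average. The data stock $X_t$ and AI quality are
\begin{equation}\label{eq:tech}
X_t=(1-d)X_{t-1}+z_t,\qquad Q_t=A\,g^tF(X_t),
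\end{equation}
where $X_{-1}\ge0$, $d\in[0,1]$, $A>0$, $g\ge1$ and $\rho\equiv\delta g<1$. The function $F:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and concave, and is continuously differentiable on $(0,\infty)$. We allow $F'(0)=\infty$. The main specification of \citet{luo2026} has $n=2$, $A=g=d=1$ and $F(X)=q^{\textrm{base}}+X$. The case $d=0$ represents perpetual rights to content that never goes out of date.

\subsection{Creators}

In each period, creator $j$ chooses quality and appeal with $0\le q_{jt}\le a_{jt}\le\bar q$. The gap $a_{jt}-q_{jt}$ consists of perks. Her cost is
\begin{equation}\label{eq:cost}
c_j(q_{jt})+\lambda\,(a_{jt}-q_{jt})\,D_{jt}.
\end{equation}
The function $c_j$ is nondecreasing and continuously differentiable, with $c_j(0)=c_j'(0)=0$. The parameter $\lambda\in(0,\infty)$ is the cost of giving one buyer one unit of utility without improving the work. An unreported cash rebate has $\lambda=1$, and a platform that polices rebates raises $\lambda$. A creator can always stay out by choosing $q_{jt}=a_{jt}=0$. She maximizes the expected present value of her pay less her costs.

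\subsection{Platform}

The platform commits to a \emph{mechanism}, which exchanges messages with creators, runs evaluations, assigns consumers to products and makes payments. Each decision may be random and may depend on everything the platform has seen. The platform sees every appeal exactly, even for a work that nobody buys. It may charge consumers in any way, provided that expected revenue in each period does not exceed their expected gross utility. Posted prices are a special case, and granting these wider powers only strengthens our upper bounds.

The platform learns about quality through \emph{evaluations}, finitely many in each period. Evaluation $i$ returns
\[
y_i=\psi_i(\text{qualities produced so far})+\xi_i ,
\]
where the $\xi_i$ are independent standard normal variables and $\psi_i$ may depend on earlier observations. The evaluation has \emph{weight} $\omega_{ijt}$ on work $(j,t)$ if $\psi_i$ has Lipschitz constant $\omega_{ijt}/n$ in $q_{jt}$. The leading example is a \emph{comparison}, which trains on two sets $S$ and $S'$ of current works and measures the difference in units of data:
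\[
\psi_i=\frac1n\sum_{j\in S}q_{jt}-\frac1n\sum_{j\in S'}q_{jt}.
\]
Its weights are at most one. Leave-one-out scores and sampled Shapley values are built from such experiments. Rescaling shows that a comparison with standard error $\sigma$ has weights at most $1/\sigma$. The platform can run any comparisons that respect the following limit.

\begin{assumption}[Hidden quality and noisy attribution]\label{as:noise}
Given its appeal, the quality of a work affects what anyone but its creator observes only through evaluations. There is $K>0$ such that $\sum_i\omega_{ijt}^2\le K$ for every work $(j,t)$ on every history.
\end{assumption}

Consumers' experience with the deployed AI counts among the evaluations, and they value AI at its expected quality. The limit applies separately to each work, so a work's evaluations may be spread over time and chosen adaptively.

\begin{assumption}[Limited liability and budget]\label{as:budget}
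Payments to creators are nonnegative. For each $t$ there is $B_t\in(0,\infty)$ such that, on every history, total payments from period $t$ on have present value at most $nB_t$ in period $t$.
\end{assumption}

Payments include both sales income and royalties. Nothing restricts their division, and one creator may receive the entire budget.

\subsection{Timing and Equilibrium}

Each period has four stages. First, the platform and creators exchange messages. Second, creators choose quality and appeal. Third, the platform observes appeals and runs evaluations. Fourth, it assigns consumers and makes payments. A creator observes her own messages, audiences and payments, and has perfect recall.

An \emph{arrangement} is a mechanism together with a Nash equilibrium, possibly mixed, of the creators' game. Bounds on all arrangements apply under any equilibrium refinement. Let $\mathcal I_{jt}$ be $j$'s information just after her choice in period $t$, and let $\bar D_{jt}=\E[D_{jt}\mid\mathcal I_{jt}]$ be her \emph{expected audience}. An arrangement is \emph{transparent} if $D_{jt}=\bar D_{jt}$ almost surely for all $j$ and $t$. Creators then know their audiences when they produce, as they know their demand in the equilibria of \citet{luo2026}.

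Assumptions~\ref{as:noise} and~\ref{as:budget} hold unless we say otherwise. We invoke the next assumption only where it is named.

\begin{assumption}[Regular costs]\label{as:regular}
All creators have the same cost function $c$. Marginal cost $c'$ is strictly increasing, convex and continuously differentiable, and $c'(\bar q)\ge\lambda$.
\end{assumption}

\section{Main Analysis}

We begin with a benchmark in which displaced creators do keep producing. We then bound production under every arrangement, show that the bound is sharp, and derive the long-run human share. Throughout, $r_n\equiv\sqrt{2K\log n}/n$.

\subsection{Benchmark: AI Quality Is Observed Exactly}

Drop Assumption~\ref{as:noise} for a moment. Consider one period with a common cost $c$, and suppose that consumers observe AI quality exactly. Let $Q$ be that quality when every creator produces $q$. The platform prices human content out of the market, prices AI at $Q$, and divides a share $\alpha$ of revenue equally. Indifferent consumers buy. If one creator lowers her quality, AI is worth less than its price and all revenue disappears. Producing $q$ is therefore an equilibrium whenever $\alpha Q\ge c(q)$.

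Full displacement thus survives endogenous quality for every $n$, because the AI price makes every creator pivotal. This is the group penalty of \citet{holmstrom1982}, and the same property of the AI price supports data contribution in \citet[Lemma~B.6]{luo2026}. It requires the market to detect a change of order $1/n$ in the data stock. We now restore noise.

\subsection{The Audience Bound}

Since audiences sum to at most $n$, the present value of all creators' costs is at most $n\bar C$, where
\[
\bar C\equiv\frac{\frac1n\sum_jc_j(\bar q)+\lambda\bar q}{1-\delta}.
\]

\begin{proposition}[Audience bound]\label{prop:bound}
In every arrangement and every period $t$,
\begin{equation}\label{eq:bound}
\frac1n\sum_{j=1}^n\E\Big[\big(c_j'(q_{jt})-\lambda\bar D_{jt}\big)^+\Big]\le r_n\,(B_t+\bar C).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{apx:bound}.\end{proof}

Suppose that a creator lowers quality by a small amount $\Delta$ and adds perks to keep her appeal unchanged. She saves about $c_j'(q_{jt})\Delta$ and expects to spend $\lambda\bar D_{jt}\Delta$. No payment based on the appeal of her work can deter this, however large it is. Her evaluations move by at most $\Delta\sqrt K/n$ standard deviations. The platform can magnify their effect by paying large prizes for rare scores, but its budget limits the magnification to $\sqrt{2\log n}$.

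The bound covers equal splitting, royalties weighted by sales, royalties weighted by estimated contribution, deferred bonuses and threats of exclusion. It also covers lotteries over audiences, since only the expected audience enters. Its proof uses neither the distribution of tastes nor the form of \eqref{eq:tech}.

\begin{corollary}[Displaced creators stop producing]\label{cor:stop}
Under Assumption~\ref{as:regular}, every arrangement satisfies
\[
c'(\E z_t)\le\E\,c'(z_t)\le\lambda\,\E H_t+r_n(B_t+\bar C).
\]
In particular, if $n\to\infty$ with $B_t$ bounded, $K=o(n^2/\log n)$ and $\E H_t\to0$, then $\E z_t\to0$.
\end{corollary}
\begin{proof}See Appendix~\ref{apx:bound}.\end{proof}

For example, a platform that obtains one comparison per unit mass of consumers has $K=n$. Its fully displaced creators may collect substantial royalties, but their average quality tends to zero as the market grows.

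\subsection{How Much Attribution Replaces an Audience}

We now determine what evaluations can achieve. Consider a single period with budget $nB$, where $B$ is fixed. Fix $q\in(0,\bar q]$, $D\in[0,1]$ and $W\in(0,B]$. We say that $(q,D,W)$ is \emph{supported} if, in some arrangement, every creator chooses quality $q$ without perks, has audience $D$ with probability one, and has expected pay $W$.

\begin{proposition}[Outcomes supported in large markets]\label{prop:exact}
Impose Assumption~\ref{as:regular}, and let $n\to\infty$ with $r_n\to r\in[0,\infty]$. With $e^{-\infty}=0$, consider the condition
\begin{equation}\label{eq:exact}
W\ge c(q)\quad\text{and}\quad c(q)-c(q-\Delta)\le\lambda D\Delta+W\big(1-e^{-r\Delta}\big)\ \text{ for all }\Delta\in(0,q].
\end{equation}
\begin{enumerate}
\item \textbf{\textit{Necessity.}} If $(q,D,W)$ is supported for infinitely many $n$, then \eqref{eq:exact} holds.
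\item \textbf{\textit{Sufficiency.}} If \eqref{eq:exact} holds and $W'\in(W,B]$, then $(q,D,W')$ is supported for all large $n$, using at most $K$ comparisons in total.
\end{enumerate}
If $r\le1/q$, condition \eqref{eq:exact} is equivalent to $W\ge c(q)$ and $c'(q)\le\lambda D+rW$.
\end{proposition}
\begin{proof}See Appendix~\ref{apx:exact}.\end{proof}

Proposition~\ref{prop:exact} locates a threshold at $K\asymp n^2/\log n$. Far below it, $r=0$ and pay beyond cost buys no quality. Far above it, $r=\infty$ and any pay above cost sustains production without an audience. At the threshold, a contest that awards the whole pool to the best attribution score does as well as any mechanism.

The proposition also shows when full displacement is worthwhile. Fix a target quality $q$ and the resulting AI quality $Q$. Pricing AI at $Q$ and human content at $q-D/2$ gives each creator audience $D$.\footnote{Indifferent consumers buy, and a negative price is a subsidy.} Revenue per creator is
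\[
R(D)=(1-D)Q+D(q-D/2).
\]
In the large-market limit, a platform that posts these prices and has a slack budget maximizes $R(D)-W$ subject to \eqref{eq:exact}.

\begin{corollary}[The full displacement threshold]\label{cor:threshold}
Impose Assumption~\ref{as:regular} and let $0<r\le1/q$. In this problem, $D=0$ is optimal if and only if $Q\ge q+\lambda/r$. If the platform must also pay $W\ge\alpha R(D)$, where $\alpha<1$ and $\alpha Q\ge c'(q)/r$, then $D=0$ is optimal if and only if $Q\ge q$.
\end{corollary}
\begin{proof}See Appendix~\ref{apx:exact}.\end{proof}

The second statement recovers the effect found by \citet{luo2026}: mandated compensation can cause full displacement. It does so here when the mandated pool is large enough to fund the attribution contest, and the required pool grows like $1/r$. As an illustration, take a million creators and a hundred comparisons with standard error $0.01$. Then $K=10^6$ and $1/r_n\approx190$.

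\subsection{Long-Run Displacement}\label{sec:long}

When attribution is weak, the platform faces a dynamic tradeoff. Every consumer it leaves to a creator is a lost AI sale, but raises the quality of the data on which current and future AI sales depend. We study this tradeoff where consumers' own tastes give almost no reason to keep a human market.

Impose Assumption~\ref{as:regular} and consider markets with
\begin{equation}\label{eq:limit}
n\to\infty,\qquad A\to\infty,\qquad r_nA\to0,
\end{equation}
holding all primitives other than $n$, $K$ and $A$ fixed. One example is $K=n$ and $A=n^{1/3}$. In period $t$ the platform can pay out at most $nb_t$, where
\[
b_t\equiv\bar q+Ag^tF\big(X_{-1}+(t+1)\bar q\big)
\]
bounds consumers' gross utility per creator. Thus $B_t=\sum_{s\ge t}\delta^{s-t}b_s=O(A)$ for each $t$. A mandate requires the expected present value of creators' pay to be at least a share $\alpha\in[0,1)$ of that of revenue.

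The objective is either profit or total surplus, in expected present value per creator. A sequence of arrangements is \emph{asymptotically optimal} in a class if its objective is within $o(A)$ of the supremum over that class. A \emph{limit path} is a limit in distribution of $(z_t,H_t)_{t\ge0}$ along a subsequence of markets. Limit paths exist because $([0,\bar q]\times[0,1])^{\mathbb N}$ is compact in the product topology.

Let $h(z)\equiv c'(z)/\lambda$ be the audience that quality $z$ requires, and let $\bar z\le\bar q$ solve $h(\bar z)=1$. The audience bound suggests the problem
\begin{equation}\label{eq:plan}
v(X_{-1})\equiv\max_{z_t\in[0,\bar z]}\ \sum_{t\ge0}\rho^t\big(1-h(z_t)\big)F(X_t),\qquad X_t=(1-d)X_{t-1}+z_t .
\end{equation}
For $d>0$, define
\[
\Phi(z)\equiv\big(1-h(z)\big)F'(z/d)-\big(1-\rho(1-d)\big)h'(z)F(z/d).
\]
This function is continuous and strictly decreasing on $(0,\bar z]$, and $\Phi(\bar z)<0$. Let $z^*$ be its unique root if $d>0$ and $\Phi(0+)>0$, and let $z^*=0$ otherwise. Set $H^*\equiv h(z^*)$.

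\begin{lemma}[Convergence]\label{lem:plan}
For every $X_{-1}\ge0$, problem \eqref{eq:plan} has a solution. Every solution has $F(X_t)>0$ for all $t$ and $z_t\to z^*$.
\end{lemma}
\begin{proof}See Appendix~\ref{apx:plan}.\end{proof}

\begin{proposition}[The long-run human share]\label{prop:long}
Impose Assumption~\ref{as:regular} and \eqref{eq:limit}. The following hold for either objective and every $\alpha\in[0,1)$.
\begin{enumerate}
\item \textbf{\textit{Transparent arrangements.}} Take any sequence that is asymptotically optimal among transparent arrangements. On every limit path, almost surely, $(z_t)$ solves \eqref{eq:plan} and $H_t=h(z_t)$ for all $t$. Hence $z_t\to z^*$ and $H_t\to H^*$.
\item \textbf{\textit{The share.}} $H^*>0$ if and only if $d>0$ and
\begin{equation}\label{eq:survive}
\lambda F'(0)>\big(1-\delta g(1-d)\big)\,c''(0)\,F(0).
\end{equation}
In that case, with $X^*=z^*/d$,
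\begin{equation}\label{eq:share}
\frac{H^*}{1-H^*}=\frac{\beta\,\varepsilon\,d}{1-\delta g(1-d)},\qquad
\beta\equiv\frac{X^*F'(X^*)}{F(X^*)},\quad\varepsilon\equiv\frac{c'(z^*)}{z^*c''(z^*)}.
\end{equation}
\item \textbf{\textit{All arrangements.}} Suppose $H^*>0$, and take any sequence that is asymptotically optimal among all arrangements. Every limit path has $\limsup_{t\to\infty}\E H_t>0$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{apx:long}.\end{proof}

Part~1 leaves two long-run outcomes. Either creators keep both an audience and positive production, or both vanish. Condition \eqref{eq:survive} always holds when $F(0)=0$, the counterpart of the training data dependence assumed by \citet{luo2026}. If data also depreciate, the platform keeps a human market permanently, although its buyers would obtain far more gross utility from AI. If data never depreciate, the platform builds a stock and then lets sales and new production fade together.

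With $F(X)=X^\beta$ and $c'(q)=kq^{1/\varepsilon}$, where $\beta,\varepsilon\in(0,1]$, equation \eqref{eq:share} is a closed form. For example, $\beta=0.3$, $\varepsilon=1$, $d=0.2$ and $\delta g=0.95$ give $H^*=20\%$. In this case $\lambda$ drops out. Making perks more expensive raises the quality that an audience sustains and leaves the optimal audience unchanged.

\paragraph{AI progress.} Since $\Phi$ is nondecreasing in $\rho$, the share $H^*$ is nondecreasing in $g$, and strictly increasing when $H^*>0$ and $d<1$. Faster progress makes today's data more valuable relative to today's forgone AI sales. Adding a positive constant to $F$ lowers $\Phi$, so capability that owes nothing to creators' data weakly reduces the share.

\paragraph{Compensation.} Problem \eqref{eq:plan} does not involve $\alpha$. In the limit, a mandate transfers revenue to creators without changing long-run displacement or production under transparent arrangements. The optimum in that class is also simple to run. The platform posts prices, ignores evaluations, and pays a creator her cost and her royalty whenever her sales equal the target $h(z_t)$.

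\section{Extensions}

The main analysis assumes that the platform cannot inspect quality directly and that creators can offer perks. We remove each assumption in turn. In both extensions we assume \emph{bounded stakes}: for a constant $M$, each creator's pay from period $t$ on and her costs from period $t$ on each have present value at most $M$, whatever she does. This holds if individual payments and audiences are capped. Some such limit is needed, because otherwise the platform could inspect one random work and award its creator the whole budget if it passes.

\subsection{Direct Inspection}

Suppose that the platform can also learn the exact quality of up to $N$ works from each period. It may select them at random or in response to evaluations.

\begin{proposition}[Direct inspection]\label{prop:inspect}
With bounded stakes, every arrangement satisfies, for every $\Delta>0$,
\[
\frac1n\sum_j\E\Big[\one\{q_{jt}\ge\Delta\}\big(c_j(q_{jt})-c_j(q_{jt}-\Delta)-\lambda\Delta\bar D_{jt}\big)^+\Big]\le\frac{2M\big(N+\Delta\sqrt K\big)}{n}.
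\]
\end{proposition}
\begin{proof}See Appendix~\ref{apx:ext}.\end{proof}

Under Assumption~\ref{as:regular}, $c(q)-c(q-\Delta)\ge c(\Delta)$. With full displacement, the expected fraction of creators who produce at least $\Delta$ is therefore at most $2M(N+\Delta\sqrt K)/(n\,c(\Delta))$. For fixed $M$ and $K=o(n^2)$, this fraction vanishes unless the platform inspects a nonvanishing share of all works.

\subsection{Noisy Feedback Without Perks}

Now suppose that perks are impossible, so $a_{jt}=q_{jt}$, and that appeal is not directly observed. Instead, an audience $D_{jt}$ generates feedback $\sqrt{D_{jt}}\,q_{jt}/\sigma+\xi_{jt}$, where $\sigma>0$ and the $\xi_{jt}$ are independent standard normal variables. Its precision is proportional to the number of buyers. Evaluations remain available.

\begin{proposition}[Noisy feedback]\label{prop:feedback}
With bounded stakes, every arrangement satisfies, for every creator $j$,
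\[
\E\,c_j'(q_{jt})\le M\sqrt{\frac{\E D_{jt}}{\sigma^2}+\frac{K}{n^2}} .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{apx:ext}.\end{proof}

Perks thus account for the linear form of the audience bound. The conclusion that displaced creators stop producing in large, weakly evaluated markets holds in this variant as well.

\section{Conclusion}

We asked whether creators can go on supplying training data once AI has taken their sales. With hidden quality, the answer depends on how precisely the platform can attribute AI performance to individual works. With a bounded budget per creator and precision far below $n^2/\log n$, no compensation rule sustains production without an audience. In the limit we study, a platform whose AI depends on fresh data then chooses to keep a human market, whatever royalty it is required to pay. For policymakers, creators' income is therefore an unreliable indicator of the health of content production, since royalties can remain high while quality collapses.

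The analysis has limitations. Evaluation noise is Gaussian, and no creator has a large effect on any evaluation relative to the limit $K$. A model sold in one artist's style would give precise evidence about that artist. Creators have no intrinsic motive to produce and no audience outside the platform. Proposition~\ref{prop:exact} covers one period. The exact share in Proposition~\ref{prop:long} requires transparency, and without it we show only that the expected share does not converge to zero. That proposition also takes the large-market limit before the long run. In a market of fixed size, the value of AI may eventually grow large relative to $\lambda/r_n$, and Corollary~\ref{cor:threshold} suggests that attribution contests would then take over. Characterizing that transition is a natural next step.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Notation}

\begin{center}\small
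\begin{tabular}{@{}p{0.2\textwidth}p{0.74\textwidth}@{}}
\toprule
$q_{jt},\ a_{jt}$ & Quality and appeal of creator $j$'s work in period $t$.\\
$D_{jt},\ \bar D_{jt}$ & Her audience, and its expectation when she produces.\\
$z_t,\ H_t$ & Average quality and human share.\\
$X_t,\ Q_t$ & Data stock and AI quality.\\
$\delta,\ g,\ d,\ \rho$ & Discount factor, AI growth factor, data depreciation, and $\rho=\delta g$.\\
$\lambda,\ h$ & Unit cost of perks, and required audience $h=c'/\lambda$.\\
$K,\ r_n$ & Evaluation precision per work, and $r_n=\sqrt{2K\log n}/n$.\\
$B_t,\ \bar C$ & Bounds on the present values of pay and costs per creator.\\
$\alpha$ & Mandated share of revenue paid to creators.\\
$(x)^+$ & $\max\{x,0\}$.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}

All upper bounds come from one deviation, which we analyze first. We then prove the results in the order of the main text.

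\subsection{Replacing Quality with Perks}

Fix an arrangement, a creator $j$, a period $t$, a number $\Delta>0$ and an event $\mathcal E\in\mathcal I_{jt}$ on which $q_{jt}\ge\Delta$. In the \emph{deviation on $\mathcal E$}, creator $j$ draws her prescribed choice in period $t$. If $\mathcal E$ occurs, she keeps the prescribed appeal and lowers quality by $\Delta$. Afterward she acts as if she had made the prescribed choice.

Let $w_j$ and $C_j$ be the present values in period $t$ of her equilibrium pay and costs from $t$ on. Define
\[
G\equiv w_j-C_j,\qquad
\Gamma\equiv\one_{\mathcal E}\big[c_j(q_{jt})-c_j(q_{jt}-\Delta)-\lambda\Delta D_{jt}\big],\qquad
\mu\equiv\frac{\Delta\sqrt K}{n}.
\]
Expectations refer to equilibrium play. For $M>0$, let $f_M(x)\equiv x\sqrt{2\log(M/x)}$ on $(0,M]$, with $f_M(0)=0$. Writing $\ell=\sqrt{2\log(M/x)}$, we have $f_M'=\ell-1/\ell$. So $f_M$ is concave, and it is increasing on $[0,M/\sqrt e]$.

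\begin{applemma}[The deviation]\label{lem:dev}
There are random variables $Z$ and $V$, with $0\le V\le\mu^2$, such that $L\equiv e^{Z-V/2}$ has mean one and the following hold.

(a) The deviator's expected payoff from $t$ on is $\E[(G+\Gamma)L]$. Hence $\E[(G+\Gamma)L]\le\E G$.

(b) $\E|L-1|\le\sqrt{\E V}$, and $\E|L-1-Z|=O(\mu^2)$ as $\mu\to0$.

(c) If a random variable $w$ takes values in $[0,M]$, then $|\E[wZ]|\le\mu f_M(\E w)$.
\end{applemma}

\begin{proof}
Collect all randomization other than evaluation noise in a seed $U$, independent of that noise. List the evaluation results chronologically as $y=(y_1,y_2,\ldots)$, adding pure noise terms if there are finitely many. By Assumption~\ref{as:noise}, all messages, prescribed choices, appeals, audiences and payments are functions of $(U,y)$, and they are the \emph{same} functions under the deviation. The deviation changes only the true quality of work $(j,t)$, and through it the law of $y$.

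Given $(U,y_1,\ldots,y_{i-1})$, the deviation shifts the mean of $y_i$ by an amount $\theta_i$ determined by these variables, with $|\theta_i|\le\Delta\omega_{ijt}/n$. Let
\[
Z_k=\sum_{i\le k}\theta_i\xi_i,\qquad V_k=\sum_{i\le k}\theta_i^2\le\mu^2 .
\]
The likelihood ratio of $(U,y_1,\ldots,y_k)$ is $L_k=e^{Z_k-V_k/2}$. For each real $s$, the process $e^{sZ_k-s^2V_k/2}$ is a martingale with mean one. Thus $\E e^{sZ_k}\le e^{s^2\mu^2/2}$ and $\E L_k^2\le e^{\mu^2}$. The martingales $Z_k$ and $L_k$ converge almost surely and in mean square, to limits $Z$ and $L=e^{Z-V/2}$, where $V=\lim V_k$. It follows that $L$ is the likelihood ratio of $(U,y)$ and that $\E Z=0$. By Fatou's lemma,
\begin{equation}\label{eq:subg}
\E e^{sZ}\le e^{s^2\mu^2/2}\qquad\text{for all real }s.
\end{equation}

(a) By \eqref{eq:cost}, the deviator's payoff from $t$ on is $G+\Gamma$ as a function of $(U,y)$. Play before $t$ is unchanged, so the inequality is the equilibrium condition.

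(b) The relative entropy of the equilibrium law with respect to the deviation law is $\E[-\log L]=\E V/2$. Pinsker's inequality gives the first claim. For the second, put $Y=Z-V/2$, so that $|L-1-Z|\le V/2+Y^2e^{|Y|}/2$. For $\mu\le1$ we have $|Y|\le\mu(|Z|/\mu+1/2)$. By \eqref{eq:subg}, each exponential moment of $|Z|/\mu$ is bounded by a constant that does not depend on $\mu$. The claim follows.

(c) This is a standard entropy argument, as in \citet{russo2016}. Let $x=\E w>0$, the case $x=0$ being trivial. Apply Jensen's inequality under the probability with density $w/x$. For $s>0$, \eqref{eq:subg} gives
\[
\pm s\,\frac{\E[wZ]}{x}\le\log\frac{\E[we^{\pm sZ}]}{x}\le\log\frac Mx+\frac{s^2\mu^2}{2}.
\]
Divide by $s$ and take the infimum over $s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bound} and Corollary~\ref{cor:stop}}\label{apx:bound}

\begin{proof}
The market is fixed in this proof, and $O(\cdot)$ refers to $\Delta\to0$.

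\step{Step 1 (One creator).} Apply Lemma~\ref{lem:dev} with $\mathcal E=\{q_{jt}\ge\Delta,\ c_j'(q_{jt})>\lambda\bar D_{jt}\}$. The variable $G$ is bounded, and $|\Gamma|=O(\Delta)$ uniformly because $D_{jt}\le n$. Parts (a) and (b) give
\[
\E\Gamma=\E[\Gamma L]+O(\Delta^2)\le\E[G(1-L)]+O(\Delta^2)=-\E[w_jZ]+\E[C_jZ]+O(\Delta^2).
\]
Since $w_j\in[0,nB_t]$ and $C_j\in[0,n\bar C]$, part (c) yields
\[
\frac{\E\Gamma}{\Delta}\le\frac{\sqrt K}{n}\big[f_{nB_t}(\E w_j)+f_{n\bar C}(\E C_j)\big]+O(\Delta).
\]
Because $\mathcal E\in\mathcal I_{jt}$, we may replace $D_{jt}$ by $\bar D_{jt}$ in $\E\Gamma$. As $c_j'(0)=0$, the inequality $c_j'(q_{jt})>\lambda\bar D_{jt}$ implies $q_{jt}>0$. By dominated convergence, the left side therefore tends to $\E[(c_j'(q_{jt})-\lambda\bar D_{jt})^+]$.

\step{Step 2 (Averaging).} The average of the $\E w_j$ is at most $B_t$, and $B_t\le nB_t/\sqrt e$ because $n\ge2$. Concavity and monotonicity give
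\[
\frac1n\sum_jf_{nB_t}(\E w_j)\le f_{nB_t}(B_t)=B_t\sqrt{2\log n}.
\]
The same argument bounds the average cost term by $\bar C\sqrt{2\log n}$. This proves \eqref{eq:bound}.

\step{Proof of Corollary~\ref{cor:stop}.} Convexity of $c'$ gives $c'(\E z_t)\le\E c'(z_t)\le\frac1n\sum_j\E c'(q_{jt})$. Apply \eqref{eq:bound} and $\frac1n\sum_j\E\bar D_{jt}=\E H_t$. The last claim holds because $r_n\to0$ and $c'$ is strictly increasing from zero.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact} and Corollary~\ref{cor:threshold}}\label{apx:exact}

\begin{proof}
We derive necessity from Lemma~\ref{lem:dev} and sufficiency from a contest.

\step{Step 1 (Necessity).} A creator who stays out earns at least zero, so $W\ge c(q)$. If $r=\infty$, this implies the rest of \eqref{eq:exact}. Let $r<\infty$ and apply Lemma~\ref{lem:dev} to the probability-one event $\{q_{j0}=q\}$. Almost surely, $G=w_j-c(q)$ and $\Gamma=c(q)-c(q-\Delta)-\lambda D\Delta$. Part (a) gives $\Gamma\le W-\E[w_jL]$. Jensen's inequality under the density $w_j/W$, followed by part (c), gives
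\[
\E[w_jL]\ge W\exp\Big(\frac{\E[w_jZ]}{W}-\frac{\mu^2}2\Big)\ge W\exp\Big(-\mu\sqrt{2\log(nB/W)}-\frac{\mu^2}2\Big).
\]
Since $\mu=\Delta r_n/\sqrt{2\log n}$, the right side tends to $We^{-r\Delta}$.

\step{Step 2 (Sufficiency when $r=0$).} In every construction below, each creator is assigned her nearest $D$ consumers and is paid only if her appeal equals $q$. Any other appeal yields at most zero, which is less than $W'-c(q)$. We thus need only deter quality $q-\Delta$ with appeal $q$. When $r=0$, pay the fixed amount $W'$. By \eqref{eq:exact}, the deviation does not reduce cost.

\step{Step 3 (The contest when $0<r<\infty$).} Let $n'<2n$ be the smallest power of two with $n'\ge n$. Take $n$ columns of Sylvester's Hadamard matrix of order $n'$, and repeat its rows $\lfloor K/n'\rfloor$ times. This gives a $K'\times n$ matrix $(e_{ij})$ with entries $\pm1$ and orthogonal columns. Here $K'\le K$, and $K'/K\to1$ because $K/n\to\infty$. Comparison $i$ sets the works with $e_{ij}=1$ against those with $e_{ij}=-1$. With $\nu\equiv\sqrt{K'}/n$, creator $j$'s score is
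\[
\frac1{\sqrt{K'}}\sum_ie_{ij}\Big(y_i-\frac qn\sum_ke_{ik}\Big)=\nu\,(q_{j0}-q)+\zeta_j ,
\]
where orthogonality makes $\zeta_1,\ldots,\zeta_n$ independent and standard normal. The highest scorer receives $nW'$ if her appeal is $q$, and nobody else is paid. If all comply, each has expected pay $W'$.

Let $\hat r\equiv\nu\max_k\zeta_k$. By a Gaussian change of measure and symmetry, a creator who lowers quality by $\Delta$ wins with probability
\[
\E\Big[\one\{\zeta_j=\max_k\zeta_k\}\,e^{-\nu\Delta\zeta_j-\nu^2\Delta^2/2}\Big]\le\frac1n\E e^{-\hat r\Delta}.
\]
She loses at least $W'\E[1-e^{-\hat r\Delta}]$ in expected pay. By \eqref{eq:exact}, it suffices to show that for large $n$,
\begin{equation}\label{eq:unif}
W'\,\E\big[1-e^{-\hat r\Delta}\big]\ge W\big(1-e^{-r\Delta}\big)\qquad\text{for all }\Delta\in(0,q].
\end{equation}

We have $\nu\sqrt{2\log n}\to r$, and $\max_k\zeta_k/\sqrt{2\log n}\to1$ in probability. So $\nu\to0$ and $\hat r\to r$ in probability. Choose $\gamma\in(W/W',1)$, and let $p_n=\Pr(\hat r\ge\gamma r)\to1$. Concavity gives $1-e^{-\gamma r\Delta}\ge\gamma(1-e^{-r\Delta})$. If $\hat r<0$ and $\nu\le1$, then $\zeta_2,\ldots,\zeta_n$ are negative and $|\hat r|\le|\zeta_1|$, so $1-e^{-\hat r\Delta}\ge-\Delta|\zeta_1|e^{q|\zeta_1|}$. Hence
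\[
\E\big[1-e^{-\hat r\Delta}\big]\ge p_n\gamma\big(1-e^{-r\Delta}\big)-\Delta\,2^{-(n-1)}\,\E\big[|\zeta_1|e^{q|\zeta_1|}\big].
\]
The ratio $\Delta/(1-e^{-r\Delta})$ is bounded on $(0,q]$, and $\gamma W'>W$. This proves \eqref{eq:unif}.

\step{Step 4 (Sufficiency when $r=\infty$).} Choose $W''\in(W,W')$ and put $\Delta_0=c(q)/c'(q)$. Since $W''>c(q)$, some finite $r'>0$ satisfies $W''(1-e^{-r'\Delta_0})\ge c(q)$. The function $W''(1-e^{-r'\Delta})$ is increasing and concave in $\Delta$, so it is at least $\min\{c'(q)\Delta,c(q)\}\ge c(q)-c(q-\Delta)$. Thus \eqref{eq:exact} holds for $(W'',r')$. Apply Step~3 using only $\lfloor(r'n)^2/(2\log n)\rfloor$ of the available comparisons.

\step{Step 5 (The linear form).} Let $r\le1/q$. Dividing the second inequality in \eqref{eq:exact} by $\Delta$ and letting $\Delta\to0$ gives $c'(q)\le\lambda D+rW$. Conversely, suppose this holds. As $c'$ is convex with $c'(0)=0$, for $x\in[0,q]$,
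\[
c'(q-x)\le(1-x/q)\,c'(q)\le e^{-rx}c'(q)\le\lambda D+rWe^{-rx}.
\]
Integrating over $[0,\Delta]$ gives the second inequality in \eqref{eq:exact}.

\step{Proof of Corollary~\ref{cor:threshold}.} Without a mandate, Step~5 shows that the platform maximizes
\[
R(D)-\max\big\{c(q),\ (c'(q)-\lambda D)/r\big\},
\]
which is strictly concave in $D$. Since $c(q)<qc'(q)\le c'(q)/r$, its right derivative at zero is $q-Q+\lambda/r$. This gives the first claim. With the mandate, profit is at most $(1-\alpha)R(D)$. The bound is attained whenever $R(D)\ge Q$, because $W=\alpha R(D)\ge c'(q)/r$ then satisfies \eqref{eq:exact}. So $D=0$ is optimal if and only if it maximizes $R(D)=Q+D(q-Q-D/2)$, that is, if and only if $Q\ge q$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plan}}\label{apx:plan}

\begin{proof}
Write $m=1-d$. The stock grows at most linearly and $F$ is concave, so the series in \eqref{eq:plan} converges uniformly. The objective is therefore continuous on the compact set $[0,\bar z]^{\mathbb N}$, and a solution exists. If a solution had $F(X_t)=0$, then $X_t=z_t=0$. A small increase in $z_t$ would raise the term for period $t$ and lower no other term. Hence $F(X_t)>0$ for all $t$, and $v>0$.

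\step{Step 1 (The cases $d=1$ and $d=0$).} If $d=1$, each $z_t$ maximizes $(1-h(z))F(z)$, whose derivative is $\Phi$. So $z_t=z^*$.

If $d=0$ and the stock is bounded, then $\sum_tz_t<\infty$ and $z_t\to0$. Otherwise $X_t\to\infty$. Take $t$ with $X_{t-1}>0$ and replace $z_t$ by zero. Each $F(X_s)$ with $s\ge t$ falls by at most $z_tF'(X_{t-1})$, so optimality requires
\[
h(z_t)F(X_t)\le\frac{z_tF'(X_{t-1})}{1-\rho}.
\]
Concavity and $F(0)\ge0$ give $F'(X_{t-1})\le F(X_t)/X_{t-1}$. Thus $h(z_t)\le\bar z/((1-\rho)X_{t-1})\to0$.

\step{Step 2 (Monotonicity when $0<d<1$).} We use a standard argument from growth theory \citep{dechert1983}. Let $u(x,y)=(1-h(y-mx))F(y)$ for $0\le y-mx\le\bar z$. Along a solution, $X_t$ maximizes $u(X_{t-1},y)+\rho v(y)$. Suppose that $x<x'$ and $y<y'$, with $y'$ optimal at $x$ and $y$ optimal at $x'$. The pairs $(x,y)$ and $(x',y')$ are feasible, since $y-mx$ and $y'-mx'$ lie between $y-mx'$ and $y'-mx$. Adding the two optimality conditions gives
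\[
u(x',y)-u(x,y)\ge u(x',y')-u(x,y').
\]
However, $u(x',y)-u(x,y)=[h(y-mx)-h(y-mx')]F(y)$. The bracket is positive and, by convexity of $h$, nondecreasing in $y$. As $F$ is nonnegative and strictly increasing, the product is strictly increasing in $y$, a contradiction.

If $(X_t)$ were not monotone, there would be $t\le s$ with $X_{t-1}<X_t=\cdots=X_s>X_{s+1}$, or the same with both inequalities reversed. The transitions from $X_{t-1}$ and from $X_s$ would then form the configuration just excluded. So $(X_t)$ is monotone. It is bounded by $X_{-1}+\bar z/d$, so it converges. Hence $z_t$ has a limit $z_\infty$, and $X_t\to z_\infty/d$.

\step{Step 3 (The limit).} The derivative of the objective with respect to $z_t$, divided by $\rho^t$, is
\begin{equation}\label{eq:foc}
-h'(z_t)F(X_t)+\sum_{s\ge0}(\rho m)^s\big(1-h(z_{t+s})\big)F'(X_{t+s}).
\end{equation}
Suppose $z_\infty>0$. The stocks are eventually bounded away from zero, which justifies termwise differentiation and shows that \eqref{eq:foc} tends to $\Phi(z_\infty)/(1-\rho m)$. For large $t$ we can lower $z_t$, so $\Phi(z_\infty)\ge0$ and $z_\infty<\bar z$. We can then also raise $z_t$, so $\Phi(z_\infty)=0$. As $\Phi$ is strictly decreasing, $\Phi(0+)>0$ and $z_\infty=z^*$.

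Suppose $z_\infty=0$. By monotone convergence of the difference quotients of $F$, \eqref{eq:foc} is the right derivative, possibly infinite. It must be nonpositive for large $t$. Fatou's lemma gives $F'(0)/(1-\rho m)\le h'(0)F(0)$. That is, $\Phi(0+)\le0$, so $z^*=0=z_\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:long}}\label{apx:long}

We first show that satisfying the audience constraint is enough for implementation. A \emph{plan} is a random process of qualities $q_{jt}$, assignments of consumers, and private signals $I_{jt}$. We require that $I_{jt}$ determine $q_{jt}$ and all of $j$'s earlier signals and audiences, and that
\begin{equation}\label{eq:planic}
h(q_{jt})\le\E[D_{jt}\mid I_{jt}].
\end{equation}
For an arrangement, let $\mathcal U$ be the expected present value of consumers' gross utility, divided by $nA$. Let $\mathcal U'$ be the same quantity for a plan carried out without perks.

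\begin{applemma}[Implementation]\label{lem:impl}
In the markets of Section~\ref{sec:long}, for all sufficiently large $A$, every plan with $\mathcal U'\ge0$ is the outcome of an arrangement that satisfies the budget and the mandate. Its profit per creator is at least $(1-\alpha)A\mathcal U'-\bar C$, and its total surplus per creator is at least $A\mathcal U'-\bar C$.
\end{applemma}

\begin{proof}
The platform privately draws the whole plan, sends $I_{jt}$ to $j$ at the start of period $t$, and follows the planned assignments. It charges consumers their expected gross utility. Let $\alpha'=\alpha A\mathcal U'/B_0$, which lies in $[0,\alpha]$ because $b_t$ bounds gross utility. The platform pays $j$ the amount $c(q_{jt})+\alpha'b_t$ if her appeal equals the planned $q_{jt}$, and nothing otherwise. These payments meet the mandate. They fit the budget once $c(\bar q)\le(1-\alpha)AF(\bar q)$, since $b_t\ge AF(\bar q)$.

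A creator's action affects neither her later information about the plan nor her later payoffs, so we can check each period separately. Complying yields $\alpha'b_t\ge0$, and any other appeal yields at most zero. Keeping the appeal and lowering quality by $\Delta$ saves at most $c'(q_{jt})\Delta$. By \eqref{eq:planic}, this is no more than the expected cost of the perks. Compliance is thus an equilibrium. The payoff bounds follow because production costs have present value at most $\bar C$ per creator.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Every arrangement has profit at most $(1-\alpha)A\mathcal U$ and total surplus at most $A\mathcal U$ per creator. By Lemma~\ref{lem:impl}, an asymptotically optimal sequence therefore satisfies
\begin{equation}\label{eq:compare}
\mathcal U\ge\mathcal U'-o(1)
\end{equation}
for every sequence of plans with $\mathcal U'\ge0$ whose implementations lie in the class considered. Human content gives each consumer at most $\bar q$, so
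\begin{equation}\label{eq:upper}
\mathcal U\le\E J+o(1),\qquad J\equiv\sum_{t\ge0}\rho^t(1-H_t)F(X_t).
\end{equation}
The function $J$ is bounded and continuous in the path. Finally, $r_n(B_t+\bar C)=O(r_nA)\to0$, so Proposition~\ref{prop:bound} gives, for each $t$,
\begin{equation}\label{eq:small}
\frac1n\sum_j\E\big[(h(q_{jt})-\bar D_{jt})^+\big]\to0 .
\end{equation}

\step{Step 1 (Attaining the value).} Take a solution $(z_t)$ of \eqref{eq:plan}. Let every creator produce $z_t$ and serve her nearest $h(z_t)$ consumers, with AI serving the rest. This plan is deterministic, so its implementation is transparent. Mismatch costs are at most $1/4$ per creator and period, so $\mathcal U'\to v(X_{-1})>0$.

Posted prices achieve the same outcome. Price AI at its equilibrium quality and human content at $z_t-h(z_t)/2$. If $z_t>0$ and the others comply, a creator's sales equal $h(z_t)$ exactly when her appeal equals $z_t$. If $z_t=0$, there is nothing to enforce. Pay can thus be conditioned on sales, and revenue falls short of gross utility by at most $1/4$ per creator and period.

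\step{Step 2 (Part 1).} Under transparency, convexity of $h$ gives
\[
\big(h(z_t)-H_t\big)^+\le\frac1n\sum_j\big(h(q_{jt})-\bar D_{jt}\big)^+ .
\]
By \eqref{eq:small}, every limit path has $h(z_t)\le H_t$ for all $t$, almost surely. Then $z_t\le\bar z$ and
\[
J\le\sum_t\rho^t\big(1-h(z_t)\big)F(X_t)\le v(X_{-1}).
\]
Step~1, \eqref{eq:compare} and \eqref{eq:upper} show that $\E J\ge v(X_{-1})$ on the limit path. Both inequalities are therefore equalities almost surely. The second says that $(z_t)$ solves \eqref{eq:plan}. By Lemma~\ref{lem:plan}, $F(X_t)>0$ for all $t$, so the first gives $H_t=h(z_t)$. The same lemma gives convergence.

\step{Step 3 (Part 2).} Condition \eqref{eq:survive} is $\Phi(0+)>0$ multiplied by $\lambda$. When $z^*>0$, substitute $F'(X^*)=\beta F(X^*)d/z^*$ and $h'(z^*)=H^*/(\varepsilon z^*)$ into $\Phi(z^*)=0$. This gives $(1-H^*)\beta d=(1-\rho(1-d))H^*/\varepsilon$, which is \eqref{eq:share}.

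\step{Step 4 (Part 3).} Let $H^*>0$, so that $d>0$. Suppose that a limit path has $\E H_t\to0$, and restrict attention to the subsequence of markets that generates it. By Corollary~\ref{cor:stop}, the limit path has $h(\E z_t)\le\E H_t$. Hence $\E z_t\to0$ and $\E X_t\to0$, and by concavity $\limsup_t\E F(X_t)\le F(0)$. By Lemma~\ref{lem:plan}, zero production does not solve \eqref{eq:plan} from a zero stock, so $v(0)>F(0)/(1-\rho)$. We can thus fix $T$ and $\eta>0$ such that, on the limit path,
\begin{equation}\label{eq:tail}
\sum_{t\ge T}\rho^t\,\E F(X_t)\le\rho^Tv(0)-\eta .
\end{equation}

We now build a better plan in each market. For $t<T$, simulate the original arrangement, including its evaluation noise. Let $I_{jt}$ be $j$'s simulated information just after her choice, and keep the simulated assignments. Replace $q_{jt}$ by the largest $q'_{jt}\le q_{jt}$ with $h(q'_{jt})\le\bar D_{jt}$. From period $T$ on, follow the deterministic plan of Step~1 for a zero initial stock, and let signals record only past signals and audiences. This process satisfies \eqref{eq:planic}.

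Let $z_t'$ and $X_t'$ be the new average quality and stock. Since $h$ is convex with $h(0)=0$, for $t<T$,
\[
h(q_{jt}-q'_{jt})\le h(q_{jt})-h(q'_{jt})=\big(h(q_{jt})-\bar D_{jt}\big)^+ .
\]
Jensen's inequality and \eqref{eq:small} give $\E|z_t-z'_t|\to0$. As $F$ is uniformly continuous on bounded sets, $\E|F(X_t)-F(X'_t)|\to0$ for $t<T$. In these periods mismatch costs are unchanged and appeals change by at most $\bar q$. Their contributions to $\mathcal U$ and $\mathcal U'$ thus differ by $o(1)$.

Periods $t\ge T$ contribute at least $\rho^Tv(0)-o(1)$ to $\mathcal U'$, because an inherited stock only raises AI quality. By \eqref{eq:tail}, they contribute at most $\rho^Tv(0)-\eta+o(1)$ to $\mathcal U$. Hence $\mathcal U'\ge\mathcal U+\eta-o(1)$. This is positive in large markets, since $\mathcal U\ge v(X_{-1})-o(1)$ by Step~1 and \eqref{eq:compare}. The new plans therefore contradict \eqref{eq:compare}.
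\end{proof}

\subsection{Proofs of Propositions~\ref{prop:inspect} and~\ref{prop:feedback}}\label{apx:ext}

\begin{proof}[Proof of Proposition~\ref{prop:inspect}]
Let $\mathcal E$ be the event that $q_{jt}\ge\Delta$ and $c_j(q_{jt})-c_j(q_{jt}-\Delta)>\lambda\Delta\bar D_{jt}$. Then $\E\Gamma$ is the $j$th term of the sum in the proposition. Let $p_j$ be the equilibrium probability that work $(j,t)$ is ever inspected, so $\sum_jp_j\le N$.

Consider a fictitious play in which $j$ deviates on $\mathcal E$, but an inspection of her work reports its prescribed quality. All inspection results are then the same functions of $(U,y)$ as in equilibrium, and the likelihood ratio in Lemma~\ref{lem:dev} applies. Since $|G+\Gamma|\le M$, her fictitious payoff satisfies
\[
\E[(G+\Gamma)L]\ge\E G+\E\Gamma-M\mu .
\]
In the fictitious play, her work is inspected with probability at most $p_j+\E|L-1|/2\le p_j+\mu/2$. Run the actual deviation with the same seed and noise. The two plays coincide unless that work is inspected, in which case her payoffs differ by at most $2M$. The equilibrium condition gives
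\[
\E\Gamma\le M\mu+2M(p_j+\mu/2)=2M(p_j+\mu).
\]
Averaging over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
Let $j$ lower quality by $\Delta$ on $\mathcal E=\{q_{jt}\ge\Delta\}$ and act afterward as if she had not. Treat each feedback signal as a further evaluation. The deviation shifts the feedback on work $(j,t)$ by at most $\Delta\sqrt{D_{jt}}/\sigma$. The construction in Lemma~\ref{lem:dev} applies with
\[
\Gamma=\one_{\mathcal E}\big[c_j(q_{jt})-c_j(q_{jt}-\Delta)\big],\qquad V\le\Delta^2\Big(\frac{D_{jt}}{\sigma^2}+\frac K{n^2}\Big),
\]
where $V$ is bounded because $D_{jt}\le n$. Since $|G+\Gamma|\le M$, parts (a) and (b) give $\E\Gamma\le M\,\E|L-1|\le M\sqrt{\E V}$. Divide by $\Delta$ and let $\Delta\to0$, using dominated convergence and $c_j'(0)=0$.
\end{proof}

\end{document}
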